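\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\tb}{\bar\theta}
\newcommand{\pb}{\bar\pi}
\newcommand{\eps}{\varepsilon}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\clamp}{\operatorname{clamp}}

\begin{document}

\title{Predicting the Winner of a White Space Information Market with Heterogeneous Databases Is PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the information market of Luo, Gao, and Huang, geo-location databases sell channel information to white space devices (WSDs), and a database's information improves with its market share.
The databases set prices in Stage I. The WSDs repeatedly choose their best service in Stage II, and the initial shares select the market equilibrium.
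In this paper, we prove lower bounds for this model when the number of databases is part of the input.
We keep its uniform one-dimensional WSD types, and give each database its own linear externality, with parameters written in binary.
We first construct markets with $M$ databases whose dynamics pass through $2^{M-1}$ different sets of active databases.
We then show that it is PSPACE-hard to tell which of two given databases ends up as the only seller, even when one of these two outcomes is promised.
For a finite population whose size is written in binary, prediction is PSPACE-complete.
In Stage I, it is PSPACE-hard to find a price that earns any given constant fraction of the best-response profit, and to verify an approximate price equilibrium.
Our constructions use exponentially large numbers. In contrast, the dynamics stop in polynomial time when the population and the ratios of the nonzero externality slopes are polynomially bounded.
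\end{abstract}

\section{Introduction}

\subsection{Motivations}

A white space device (WSD) learns from a geo-location database which TV channels it may use. It can then pick one at random, sense them all at some cost, or buy a database's information about their quality.
Luo, Gao, and Huang \cite{LGH} modeled the resulting market under the name MINE GOLD.
A database knows the interference caused by its own subscribers, so its information becomes more valuable as its market share grows.

Because of this positive externality, one price vector may support several market equilibria, and the profits in the price game need a selection rule.
The rule in \cite{LGH} is to fix the initial shares, let the WSDs best-respond slot after slot, and take the limit.
Proposition 5 of \cite{LGH} asserts that the limit exists, on the ground that each share moves monotonically.
The authors note that the limit is difficult to characterize as a function of the prices. They therefore pass to a game in which the databases choose shares and the prices are given by an explicit formula.

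The natural improvement of this analysis would be a formula, or at least an efficient algorithm, for the selected equilibrium and the best price.
The model makes this look attainable.
A WSD is described by one uniformly distributed number, there is no interaction graph, and each database serves an interval of types.
We show that, for heterogeneous databases, no such algorithm exists unless $\mathrm{P}=\mathrm{PSPACE}$.

\subsection{Contributions}

The oligopoly analysis of \cite{LGH} uses the externality family $\alpha_m+(\beta_m-\alpha_m)\eta_m^{\gamma_m}$, where $\eta_m$ is the share of database $m$.
We work in its linear case $\gamma_m=1$, with $\alpha_m$ and $\beta_m$ depending on the database, and ask two questions.
\begin{itemize}
\item \emph{How complicated can the path to equilibrium be in Stage II, and can its endpoint be predicted?}
\item \emph{Can a database find a good price in Stage I, knowing all parameters and all rival prices?}
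\end{itemize}

The main difficulty is that the model has no wiring from which to build a computation, since every WSD sees every database.
We show that widely separated prices make the market act as a chain, in which each database responds only to the best offer among the cheaper ones.
Just one number passes along this chain in each slot. We show that this is enough to evaluate a quantified formula.

Our results are listed below. They hold for every fixed choice of the basic utility, the sensing utility, and the positive sensing cost. The number of databases is unbounded, and all numbers are written in binary.
\begin{itemize}
\item \emph{Exponential Entry and Exit.}
One trajectory of a market with $M$ databases can visit $2^{M-1}$ of the $2^M$ possible sets of active databases (Theorem \ref{thm:gray}). With identical databases and distinct prices, it visits at most $2M$.

\item \emph{Hardness of Market Prediction.}
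It is PSPACE-hard to tell which of two databases becomes the only seller. With finitely many WSDs, prediction is PSPACE-complete (Theorem \ref{thm:predict}).

\item \emph{Hardness of Pricing.}
It is PSPACE-hard to find a price whose profit is within any constant factor of the best response, and to verify an approximate price equilibrium (Theorem \ref{thm:price}).

\item \emph{Scope of the Lower Bounds.}
Our markets have prices and slopes of exponentially different sizes, and exponentially small shares. If both the population and the ratio of the nonzero slopes are polynomially bounded, direct simulation takes polynomial time (Proposition \ref{prop:conv}).
\end{itemize}

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} gives the model.
Section \ref{sec:chain} studies markets with separated prices, and Section \ref{sec:hard} derives the hardness results.
Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

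\section{Related Work}\label{sec:related}

Earlier studies of subscription dynamics in wireless markets mostly give sufficient conditions for good behavior with few providers.
In \cite{HySIM,Integrated}, Luo \emph{et al.} gave uniqueness conditions for a market with one database and one spectrum licensee.
In \cite{Ren}, Ren \emph{et al.} gave convergence conditions for one or two providers under congestion.
In economics, Katz and Shapiro \cite{KS} and Economides and Flyer \cite{EF} studied competition among incompatible networks, and Arthur \cite{Arthur} showed that random early adoptions can make the winner unpredictable.
Our dynamics are deterministic and fully known, so the obstacle to prediction is computational.

The closest results in form concern local search.
Computing a local optimum reachable from a given start is PSPACE-complete for several problems, including stable states of symmetric neural networks \cite{PSY,Yannakakis}. Fabrikant \emph{et al.} \cite{FPT} connected this theory to congestion games.
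In \cite{RW}, Roughgarden and Wang proved that predicting the $k$-means method is PSPACE-complete.
For pricing, Hajiaghayi and Shin \cite{HS} proved PPAD-completeness of approximate equilibria in Bertrand networks, and Chaudhury \emph{et al.} \cite{CGSS} proved NP-hardness of best responses in a data market with budget-constrained buyers.
These reductions can design a graph, a point set, or individual buyers.
Here the buyers are fixed, and each database contributes only two quality parameters, a price, and an initial share to Stage II.
We know of no earlier complexity lower bound for the model of \cite{LGH}.

Several ingredients of our proofs are borrowed.
Separating scales to make a symmetric interaction act in one direction, and driving a convergent system by a long clock, are ideas from the theory of Hopfield networks \cite{Orponen,SO}.
Composing tent maps to obtain exponentially many oscillations is classical; see, e.g., \cite{Telgarsky}.
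The potential argument for Proposition \ref{prop:conv} is that of the concave-convex procedure \cite{YR}.
We reduce from quantified subset sum \cite{Travers,FJ}.
Our contribution is to realize a chain of folds and filters inside this market, and to evaluate a quantified formula with such a chain.

\section{System Model}\label{sec:model}

\subsection{Databases and White Space Devices}

We fix rational numbers $0\le B<S$ and $c>0$. They are the utility of the basic service, the utility of sensing, and the sensing cost.
Database $m\in\{1,\dots,M\}$ charges a price $\pi_m\ge0$. At market share $\eta_m$, its information has quality
\[
A_m=\alpha_m+\kappa_m\eta_m,\qquad \kappa_m=\beta_m-\alpha_m,\qquad B\le\alpha_m\le\beta_m\le S .
\]
A WSD of type $\theta$ obtains the payoff $\theta B$ from the basic service, $\theta S-c$ from sensing, and $\theta A_m-\pi_m$ from database $m$.
Ties go to the cheaper service, and remaining ties follow a fixed order.

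We write $N=\infty$ for the continuum model analyzed in \cite{LGH}, where $\theta$ is uniform on $(0,1]$.
We also consider a finite population with types $1/N,2/N,\dots,1$, each of mass $1/N$.
A \emph{linear market} consists of $N$, the rational numbers $\alpha_m,\beta_m,\pi_m$, and rational initial shares $\eta_m^0\ge0$ with sum at most one. For finite $N$, the initial shares are multiples of $1/N$.
All markets that we construct satisfy $0<\pi_1<\dots<\pi_M<c$, as in \cite{LGH}.
We put
\[
\tb\triangleq\min\{1,\ c/(S-B)\}.
\]
The types $\theta\le\tb$ are those that weakly prefer the basic service to sensing.

\subsection{Two-Stage Interaction Model}

In Stage II, every WSD chooses in slot $t+1$ its best service at the qualities of slot $t$. The mass choosing database $m$ is $\eta_m^{t+1}$.
This is the choice rule of \cite[Sec.~V-A]{LGH}.
A database is \emph{active} when its share is positive, and a \emph{market equilibrium} is a fixed point of the update.

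In Stage I, database $m$ has a unit cost $c_m$. Its \emph{demand} is $\limsup_t\eta_m^t$, and its \emph{profit} is $\pi_m-c_m$ times its demand.
As in \cite{LGH}, the initial shares stay fixed when a price changes.
We use the upper limit only so that demand is defined without a convergence theorem for $N=\infty$.

The following upper bound serves as our benchmark. Let $\kappa_{\max}$ and $\kappa_{\min}$ be the largest and smallest nonzero slopes. (If all slopes vanish, the market stops after one slot.)

\begin{proposition}[Convergence]\label{prop:conv}
Every linear market satisfies $\sum_{t\ge0}\sum_m\kappa_m(\eta_m^{t+1}-\eta_m^t)^2\le3\kappa_{\max}$.
If $N$ is finite, the market reaches an equilibrium within $3N^2\kappa_{\max}/\kappa_{\min}+1$ slots.
\end{proposition}

\section{Information Market with Separated Prices}\label{sec:chain}

Choices do not change if we add a constant to $B$, $S$, and all qualities, or if we multiply all utilities, prices, and costs by a positive constant.
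In our constructions we therefore take $B=0$. After all other parameters are chosen, we make $S$ and $c$ as large as needed, keeping their ratio fixed.
Undoing these two changes gives a market with the prescribed $B$, $S$, and $c$.

\subsection{WSDs' Best Strategy}

The \emph{level} of database $m$ is the payoff $y_m$ that it offers to type $\tb$. With $y_0=\pi_0=0$ for the basic service, we write
\[
y_m\triangleq\tb A_m-\pi_m,\qquad h_m\triangleq\max\{y_0,\dots,y_m\},\qquad w_m\triangleq\pi_m\eta_m/\tb .
\]
We call $y_m-h_{m-1}$ the \emph{lead} of database $m$, and we write $z_+=\max\{z,0\}$.

\begin{definition}[Separated Market]
Let $L\ge2$. A linear market with $B=0$ is $L$-separated if, for some integer $N_0$,
\[
\pi_1\ge L,\qquad \pi_{m+1}\ge L\pi_m\ \ (m<M),\qquad N\ge N_0\ge L\pi_M/\tb,\qquad S>N_0\max_m\beta_m .
\]
\end{definition}

\begin{lemma}[Shares Follow Leads]\label{lem:lead}
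Consider an $L$-separated market. Let $R\ge1$ and $\eps=4R^2/L$. If the qualities $A_m\in[\alpha_m,\beta_m]$ in slot $t$ give levels that are all at most $R$, then
\[
\big|w_m^{t+1}-(y_m^t-h_{m-1}^t)_+\big|\le\eps\qquad\text{for all }m.
\]
Moreover, a database whose lead is at most $-\eps$ is inactive in slot $t+1$.
\end{lemma}

Thus, up to the error $\eps$, a database is unaffected by its more expensive rivals.

\subsection{Market Dynamics}

Dropping the error gives a simpler system. A \emph{chain} of length $\ell$ has rational parameters $a_m$, $\lambda_m\in[0,1]$, and $w_m^0\ge0$ for $m\le\ell$. Its stages evolve by
\begin{equation}\label{eq:chain}
y_m^0=a_m+\lambda_mw_m^0,\qquad y_m^{t+1}=a_m+\lambda_m(y_m^t-h_{m-1}^t)_+,
\end{equation}
where $h_0^t=0$ and $h_m^t=\max\{h_{m-1}^t,y_m^t\}$.
Database $m$ \emph{realizes} stage $m$ if
\begin{equation}\label{eq:realize}
\pi_m=L^m,\qquad \alpha_m=\frac{\pi_m+a_m}{\tb},\qquad \kappa_m=\frac{\lambda_m\pi_m}{\tb^2},\qquad \eta_m^0=\frac{\tb w_m^0}{\pi_m}.
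\end{equation}
Its level is then exactly $a_m+\lambda_mw_m$.

\begin{lemma}[Tracking]\label{lem:track}
Suppose that the first $\ell$ databases of an $L$-separated market realize a chain.
Let $R\ge1$, $\eps=4R^2/L$, and $1\le t_1\le T$. Suppose that all levels in the market are at most $R$ in all slots $t<t_1$.
Then, for $t\le t_1$ and $m\le\ell$, the values $y_m^t$ and $h_m^t$ in the market differ from those in the chain by at most $(T+1)^\ell\eps$.
\end{lemma}

A stage can play two roles.
If $\lambda=1/2$ and the input $h$ is constant, the output settles at $a+|h-a|$, so the stage folds its input at $a$.
If $\lambda$ is close to one and the stage stays active, it integrates its input over time.
We now describe these roles in continuous time.

\begin{definition}[Program]
A program starts from the signal $f_0\equiv0$ on $[0,1]$. It obtains $f_j$ from $f=f_{j-1}$, for $j=1,\dots,J$, by one of the following steps, with rational parameters:
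\begin{itemize}
\item an affine step, $f_j=pf+q$, where $p>0$;
\item a fold, $f_j=\max\{f,-\mu f\}$, where $\mu\ge0$;
\item a filter, $f_j'=-f-\rho f_j$ and $f_j(0)=0$, where $\rho\ge0$.
\end{itemize}
\end{definition}

Each step sees only the previous signal. In particular, a program cannot add two signals.

\begin{lemma}[Chains Run Programs]\label{lem:compile}
Given a program and a rational $\delta\in(0,1]$, one can compute in polynomial time a power of two $T\ge1/\delta$, a chain with one stage for each fold or filter, and rationals $b_j$ and $\sigma_j>0$ with the following property.
If the first $j$ steps account for $m$ stages, then
\[
|h_m^t-b_j-\sigma_jf_j(t/T)|\le\sigma_j\delta\qquad(0\le t\le T).
\]
If step $j$ is a fold, then also $(b_j,\sigma_j)=(b_{j-1},\sigma_{j-1})$ and $|y_m^t-b_j-\sigma_j\mu(-f_{j-1}(t/T))_+|\le\sigma_j\delta$.
\end{lemma}

\subsection{Entry and Exit}

As an example, take three stages with $\lambda=1/2$ and $a=1/2,\ 3/4,\ 7/8$.
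Table \ref{tab:gray} shows which of them have a positive lead in the steady state for a constant input $h$.
A slowly rising input runs through all eight patterns in Gray code order. One more database can supply that input.

\begin{table}[h]
\centering
\caption{Stages with a positive lead in a chain of three folds}\label{tab:gray}
\begin{tabular}{c|cccccccc}
$16h$&1&3&5&7&9&11&13&15\\\hline
Pattern&100&101&111&110&010&011&001&000
\end{tabular}
\end{table}

Each of our constructions produces an integer $N_0$. We call $N$ \emph{admissible} if $N=\infty$ or $N$ is a positive multiple of $N_0$.

\begin{theorem}[Exponential Entry and Exit]\label{thm:gray}
For every $M\ge2$, one can construct in time polynomial in $M$ an integer $N_0$ and a linear market with $M$ databases such that, for every admissible $N$, the dynamics visit at least $2^{M-1}$ different sets of active databases. Database $M$ enters or leaves the market at least $2^{M-2}$ times.
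\end{theorem}

The count of active sets is within a factor of two of the trivial upper bound.
It also shows that the monotonicity invoked for \cite[Prop.~5]{LGH} fails for heterogeneous databases.

Heterogeneity is necessary for Theorem \ref{thm:gray}.
Suppose that all databases have the same nondecreasing quality function and that $\pi_1<\dots<\pi_M$.
An inactive database $m>1$ is then more expensive than database 1 and no better, so it never returns. Hence at most $2M$ active sets occur.

\section{Complexity of the Oligopoly Information Market}\label{sec:hard}

We treat Stage II first and then Stage I.
The \emph{quantified subset sum} problem asks whether
\begin{equation}\label{eq:qss}
\mathsf Q_1x_1\in\{0,1\}\ \cdots\ \mathsf Q_nx_n\in\{0,1\}:\quad\sum_{i=1}^n\nu_ix_i=D,
\end{equation}
where $\mathsf Q_i\in\{\exists,\forall\}$, and the integers $\nu_i\ge0$ and $D$ are written in binary.
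This problem is PSPACE-complete \cite{Travers}, \cite[Lemma~2]{FJ}.\footnote{In \cite{FJ}, two players alternately pick one number from each of a list of pairs, and the existential player wins if the sum equals a target. Subtracting the smaller number of each pair from that pair and from the target gives (\ref{eq:qss}).}
We put $\chi=1$ if (\ref{eq:qss}) is true and $\chi=-1$ otherwise.

\subsection{Stage II - Predicting the Market Equilibrium}

\begin{lemma}[Programs Evaluate Formulas]\label{lem:qss}
Given an instance of (\ref{eq:qss}) and a rational $\delta\in(0,1]$, one can construct in polynomial time a program whose last signal $z$ satisfies $|z(\tau)-\chi\tau|\le\delta$ for all $\tau\in[0,1]$.
\end{lemma}

The program stores the subset sum in a duration.
Slightly asymmetric folds turn a ramp into a zigzag. Each linear piece corresponds to an assignment $x$, and its length encodes $\sum_i\nu_ix_i$.
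An integrator converts this length into an amplitude, which is compared with $D$.
Filters on successively longer time scales then remove the quantifiers one at a time.

So far, the answer is visible only in tiny shares.
To make it visible in the whole market, we add two inactive databases $G^-$ and $G^+$ with very large slopes. One enters if $z$ falls, and the other enters if $z$ rises.
For a parameter $\omega$, we say that a database \emph{wins} if the dynamics converge to an equilibrium in which it has share at least $(1-\omega/8)\tb$ and every other database has share zero.

\begin{lemma}[Takeover]\label{lem:take}
Given an instance of (\ref{eq:qss}) and a rational $\omega\in(0,1/2]$, put $\delta=\omega^2/160$.
One can construct in polynomial time an integer $N_0$ and a linear market with two distinguished databases $G^-$ and $G^+$, in which everything is fixed except the price $\pi(\xi)=\pi(0)+\sigma\xi$ of $G^+$. Here $0<\sigma<\pi(0)$, and for every admissible $N$:
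\begin{itemize}
\item[(a)] If $\chi=1$ and $\xi=1/2$, then $G^+$ wins.
\item[(b)] If $\chi=-1$ and $\xi\ge4\delta$, then $G^-$ wins.
\item[(c)] If $\xi=-2\delta$, then $G^+$ wins, and no other database obtains positive demand by raising its own price.
\item[(d)] At any prices, every demand is at most $(1+\omega/8)\tb$.
\end{itemize}
\end{lemma}

\begin{theorem}[Hardness of Prediction]\label{thm:predict}
Fix any rationals $0\le B<S$ and $c>0$.
Deciding whether a given database of a linear market has positive demand is PSPACE-hard for $N=\infty$, and PSPACE-complete for finite $N$ written in binary.
In both cases, hardness holds under the promise that the dynamics converge to an equilibrium in which one of two given databases has share at least $0.99\,\tb$ and all other databases have share zero.
\end{theorem}

When $c\ge S-B$, the winner serves at least $99\%$ of all WSDs.
In general, the theorem rules out estimating a demand to within $0.49\,\tb$ in polynomial time, unless $\mathrm P=\mathrm{PSPACE}$.

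\subsection{Stage I - Price Competition}

Hardness of evaluating profits does not by itself make it hard to choose a good price. Parts (b)--(d) of Lemma \ref{lem:take} give this further conclusion.

\begin{theorem}[Hardness of Pricing]\label{thm:price}
Fix any rationals $0\le B<S$, $c>0$, and $\omega\in(0,1/2]$. For linear markets with given unit costs, the following tasks are PSPACE-hard, both for $N=\infty$ and for finite $N$ written in binary.
\begin{itemize}
\item[(a)] Given the rival prices, find a price for a given database that earns at least $\omega$ times the supremum of its profit.
\item[(b)] Given all prices, distinguish the case in which no database can earn more than $1+\omega$ times its current profit by changing its price from the case in which some database with positive profit can earn more than $1/\omega$ times as much.
\end{itemize}
\end{theorem}

In \cite{LGH}, prices are recovered from equilibrium shares by an explicit formula.
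Theorem \ref{thm:predict} shows that the opposite direction, under the selection rule of \cite{LGH}, is PSPACE-hard.
By Theorem \ref{thm:price}, no reformulation in terms of shares gives a polynomial-time approximate best response for all linear markets, unless $\mathrm P=\mathrm{PSPACE}$.

\section{Conclusion}\label{sec:conclusion}

In this paper, we showed that the MINE GOLD market with heterogeneous linear externalities and binary parameters can decide any problem in PSPACE while its WSDs move toward equilibrium.
Selecting the equilibrium by the initial shares therefore makes both demands and best prices intractable in the worst case.

Our lower bounds do not cover identical externality functions, which are the case simulated in \cite{LGH}, or populations of polynomial size with arbitrary slopes.
They also do not settle the complexity of finding some price equilibrium, or of deciding whether one exists.
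We leave these questions open.

\appendix

\subsection{Proof for Proposition \ref{prop:conv}}
\begin{proof}
Dividing a WSD's payoffs by $\theta$ does not change its choice. For a quality vector $\boldsymbol A$, define
\[
\Psi(\boldsymbol A)=\mathbb E_\theta\max\Big\{B,\ S-c/\theta,\ \max_m(A_m-\pi_m/\theta)\Big\}.
\]
Keeping each type at the service that it chooses in slot $t+1$ shows that
\[
\Psi(\boldsymbol A^{t+1})\ge\Psi(\boldsymbol A^t)+\sum_m\eta_m^{t+1}\kappa_m(\eta_m^{t+1}-\eta_m^t).
\]
Hence $\Phi^t=\Psi(\boldsymbol A^t)-\Psi(\boldsymbol\alpha)-\frac12\sum_m\kappa_m(\eta_m^t)^2$ satisfies
\[
\Phi^{t+1}-\Phi^t\ge\tfrac12\sum_m\kappa_m(\eta_m^{t+1}-\eta_m^t)^2 .
\]
Since $-\kappa_{\max}/2\le\Phi^t\le\kappa_{\max}$, the first claim follows.
For finite $N$, each $t$ with $\boldsymbol A^{t+1}\ne\boldsymbol A^t$ contributes at least $\kappa_{\min}/N^2$ to the sum in the proposition.
So $\boldsymbol A^{t+1}=\boldsymbol A^t$ for some $t\le3N^2\kappa_{\max}/\kappa_{\min}$, and then $\bet^{t+2}=\bet^{t+1}$.
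\end{proof}

\subsection{Proof for Lemma \ref{lem:lead}}
\begin{proof}
We omit the slot index. For a type $\theta$, put $s=\tb/\theta-1$. Its payoff from option $j\in\{0,\dots,M\}$, multiplied by $\tb/\theta$, is $y_j-s\pi_j$.
The mass of a subinterval of $(0,1]$ differs from its length by at most $1/N_0$.

A type $\theta\ge\tb+1/N_0$ exists only if $\tb=c/S$. Its sensing payoff is then $(\theta-\tb)S>\max_j\beta_j$, so it does not subscribe at any prices.
Thus every subscriber satisfies
\begin{equation}\label{eq:top}
\theta<\tb+1/N_0,\qquad\text{and hence}\qquad s>-1/(\tb N_0).
\end{equation}

Choose $j<m$ with $y_j=h_{m-1}$, and let $d=(y_m-h_{m-1})_+\le R$.
A subscriber of $m$ strictly prefers $m$ to $j$, so
\begin{equation}\label{eq:pref}
s(\pi_m-\pi_j)<y_m-h_{m-1}.
\end{equation}
By (\ref{eq:top}), the left side exceeds $-\pi_M/(\tb N_0)\ge-1/L\ge-\eps$. This proves the last claim of the lemma.

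\emph{Upper bound.} By (\ref{eq:pref}), subscribers of $m$ have $s<s_1\triangleq d/(\pi_m(1-1/L))$.
They therefore lie in an interval of length at most $\tb s_1+1/N_0$, and
\[
w_m^{t+1}\le\pi_ms_1+\frac{2\pi_m}{\tb N_0}\le d+\frac{2R}L+\frac2L\le d+\eps .
\]

\emph{Lower bound.} We may assume $d>0$, so that $y_m>0$. Put $s_2=R/((L-1)\pi_m)$ and $s_3=d/\pi_m$, and consider a type with $s_2<s<s_3$.
For $i<m$, we have $s(\pi_m-\pi_i)<d\le y_m-y_i$.
For $i>m$, we have $y_i-y_m\le R<s(\pi_i-\pi_m)$.
This type also prefers the basic service to sensing, so it chooses $m$.
Such types form a possibly empty interval of length at least
\[
\tb\Big(\frac1{1+s_2}-\frac1{1+s_3}\Big)\ge\tb(s_3-s_3^2-s_2).
\]
Hence $w_m^{t+1}\ge d-d^2/\pi_m-R/(L-1)-1/L\ge d-\eps$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:track}}
\begin{proof}
Let $E_m$ be the largest error in $y_j^t$ over $j\le m$ and $t\le t_1$, with $E_0=0$. It also bounds the error in $h_m^t$.
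The error in $y_m$ starts at zero. By Lemma \ref{lem:lead} and $\lambda_m\le1$, it grows by at most $E_{m-1}+\eps$ in each slot.
Thus $E_m+\eps\le(T+1)(E_{m-1}+\eps)$, and the claim follows.
\end{proof}

We record a bound for later use. Since $h_{m-1}^t\ge0$, (\ref{eq:chain}) gives $y_m^{t+1}\le|a_m|+(y_m^t)_+$. So all levels of a chain in slots $t\le T$ are at most
\begin{equation}\label{eq:R0}
R_0\triangleq\max_m\big(w_m^0+(T+1)|a_m|\big).
\end{equation}

\subsection{Proof for Lemma \ref{lem:compile}}
\begin{proof}
Let $K\ge2$ be an integer that bounds all parameters $p,\mu,\rho$ and the supremum norms and Lipschitz constants of all signals.
Such a $K$ with polynomially many bits can be computed step by step. This is clear for affine steps and folds, and a filter satisfies $\|f_j\|_\infty\le\|f\|_\infty$ and $\|f_j'\|_\infty\le(1+\rho)\|f\|_\infty$.
Let $T$ be the least power of two with $T\ge2K^{J+3}/\delta$. Define $e_0=0$ and $e_j=Ke_{j-1}+2K^3/T$. Then $e_j\le\delta\le1$ for all $j\le J$.

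We prove the claims with $e_j$ in place of $\delta$, starting from $b_0=0$ and $\sigma_0=1$.
At step $j$, write $f,b,\sigma,e$ for the objects with index $j-1$. Write the output of the chain built so far as $b+\sigma X^t$, so that $|X^t-f(t/T)|\le e$.

(i) \emph{Affine step.} Add no stage, and put $\sigma_j=\sigma/p$ and $b_j=b-\sigma q/p$. The output equals $b_j+\sigma_j(pX^t+q)$, and the error is at most $pe\le e_j$.

(ii) \emph{Fold.} Keep $b$ and $\sigma$, and add the stage
\[
a=b,\qquad\lambda=\mu/(1+\mu),\qquad w^0=\sigma(1+\mu)(-f(0))_+ .
\]
Write its level as $b+\sigma v^t$. Then $v^{t+1}=\lambda(v^t-X^t)_+$.
The function $v_*=\mu(-f)_+$ satisfies $v_*=\lambda(v_*-f)_+$ and $v_*(0)=v^0$, and it is $\mu K$-Lipschitz.
So $d^t=|v^t-v_*(t/T)|$ satisfies $d^0=0$ and $d^{t+1}\le\lambda(d^t+e)+\mu K/T$. Therefore
\[
d^t\le\mu e+\mu(1+\mu)K/T\le e_j .
\]
The new output is $b+\sigma\max\{X^t,v^t\}$, and $\max\{f,v_*\}=f_j$. This gives both claims.

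(iii) \emph{Filter.} Put
\[
\lambda=1-\rho/T\in[1/2,1],\qquad\sigma_j=\lambda T\sigma,\qquad b_j=b+(\sigma+\sigma_j)(K+1),
\]
and add the stage with this $\lambda$, with $a=(1-\lambda)b_j+\lambda b$, and with $w^0=b_j-b$. Its initial level is $b_j$.
Define $v^0=0$ and $v^{t+1}=\lambda v^t-X^t/T$.
Integrating the filter equation over one time step gives
\[
\big|f_j(\tau+1/T)-\lambda f_j(\tau)+f(\tau)/T\big|\le(1+\rho)K/T^2 .
\]
Summing over at most $T$ steps gives $|v^t-f_j(t/T)|\le e+(1+\rho)K/T\le e_j$.
In particular $|v^t|,|X^t|\le K+1$, so $b_j+\sigma_jv^t\ge b+\sigma X^t$. Moreover,
\[
a+\lambda(b_j+\sigma_jv^t-b-\sigma X^t)=b_j+\sigma_jv^{t+1}.
\]
By induction on $t$, both the level of the new stage and the new output equal $b_j+\sigma_jv^t$.

Each step only adds or multiplies by numbers of polynomial bit length, so all the numbers $f_j(0),b_j,\sigma_j,a,\lambda,w^0$ have polynomially many bits.
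\end{proof}

\subsection{Proof for Theorem \ref{thm:gray}}
\begin{proof}
Let $n=M-1$. Subtracting one from $f_0$ and applying a filter with $\rho=0$ gives $u_0(\tau)=\tau$.
For $j=1,\dots,n$, an affine step and a fold with $\mu=1$ give $u_j=|2u_{j-1}-1|$.
Apply Lemma \ref{lem:compile} with $\delta=2^{-M-1}$. This gives a chain of length $M$. Let $\sigma$ be the least of the numbers $\sigma_j$.

Let $\tau\in(0,1)$ be an odd multiple of $2^{-M}$, so that $t=\tau T$ is an integer.
For $1\le j\le n$, the number $f=2u_{j-1}(\tau)-1$ is an odd multiple of $2^{j-M}$.
Hence $(-f)_+-f$ has the sign of $-f$ and absolute value at least $2^{1-M}$.
By Lemma \ref{lem:compile}, the lead of stage $j+1$ in slot $t$ has the sign of $-f$ and absolute value at least $\sigma2^{-M}$.

Put $R=R_0+1$ and $\eps=4R^2/L$, where the integer $L$ is chosen so that $(T+1)^M\eps\le\min\{1,\sigma2^{-M}/4\}$.
Realize the chain by (\ref{eq:realize}). Since $L\ge4R$, all $\alpha_m$ are nonnegative and the initial shares sum to at most one.
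Choose $N_0\ge L\pi_M/\tb$ to clear the denominators of the initial shares, and enlarge $S$ and $c$ so that the market is $L$-separated and $c>\pi_M$.

By Lemma \ref{lem:track}, (\ref{eq:R0}), and induction on the slot, all market levels stay at most $R$ through slot $T$.
The leads above therefore keep their signs in the market, and their absolute values are at least $\sigma2^{-M}/2>\eps$.
By Lemma \ref{lem:lead}, database $j+1$ is active in slot $\tau T+1$ if and only if $u_{j-1}(\tau)<1/2$.

There are $2^{M-1}$ choices of $\tau$, and each has $u_n(\tau)=1/2$.
The active set determines the signs in $u_{j-1}=(1\pm u_j)/2$, and hence determines $\tau$. So these active sets are distinct.
Finally, each of the $2^{M-2}$ linear pieces of $u_{n-1}$ contains two of these points, at which $u_{n-1}$ takes the values $1/4$ and $3/4$. Database $M$ enters or leaves between them.
\end{proof}

\subsection{Proof for Lemma \ref{lem:qss}}
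\begin{proof}
\emph{Step 1: Available operations.}
If $|f|\le C$, then $-f=\max\{f-C,C-f\}-C$. So a program can negate a signal, using a bound $C$ computed as in the proof of Lemma \ref{lem:compile}.
A constant number of steps therefore gives any nonconstant affine function of $f$, as well as $|f|$, $\clamp(f)=\min\{1,f_+\}$, the integral $\int_0^\tau f$, and the moving average
\[
(\mathcal E_\rho f)(\tau)=\int_0^\tau\rho e^{-\rho(\tau-s)}f(s)\,ds .
\]
The operator $\mathcal E_\rho$ increases neither the $L^1$ norm nor the supremum norm on $[0,1]$.

\emph{Step 2: Encoding sums as products.}
Put $W=1+\sum_i\nu_i$, $r_i=1+\nu_i/(4W^2)$, and $P(x)=\prod_ir_i^{x_i}$.
With $s=\sum_i\nu_ix_i/(4W^2)\le1/(4W)$, we have $1+s\le P(x)\le e^s\le1+s+s^2$. Hence
\[
1\le P(x)\le2,\qquad0\le4W^2(P(x)-1)-\sum_i\nu_ix_i\le\tfrac14 .
\]
The function $\psi(p)=\clamp\big(2-4|4W^2(p-1)-D|\big)$ is $16W^2$-Lipschitz. Its value at $P(x)$ is one if $\sum_i\nu_ix_i=D$, and zero otherwise.

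\emph{Step 3: Enumerating assignments.}
Let $H=2^k$ be the least power of two with $H\ge526\cdot3^nW^2/\delta$. The map
\[
V_r(u)=\max\Big\{1-(1+r)u,\ \frac{(1+r)u-1}r\Big\}
\]
consists of one fold and two affine steps.
Call an interval a \emph{lap} of a signal $u$ if $u$ maps it affinely onto $[0,1]$.
Applying $V_r$ splits each lap into two laps with lengths in the ratio $1:r$. The first is the part where $u\le1/(1+r)$.

Start with $u(\tau)=\tau$ and the partition $\mathcal P_0=\{[0,1]\}$. For $i=0,\dots,n$, do the following.
Apply $V_1$ a total of $2k$ times. This cuts each interval of $\mathcal P_i$ into $H^2$ equal laps, which form the partition $\mathcal C_i$.
If $i<n$, next apply $V_{r_{i+1}}$. This splits each interval of $\mathcal C_i$ into two laps, which we label $x_{i+1}=0$ and $x_{i+1}=1$, with lengths in the ratio $1:r_{i+1}$. These laps form $\mathcal P_{i+1}$.

Subintervals inherit all labels. An interval of $\mathcal P_i$ with labels $x_1,\dots,x_i$ has length
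\[
\Delta_i\prod_{j\le i}r_j^{x_j}\in[\Delta_i,2\Delta_i],\qquad\text{where }\Delta_i=H^{-2i}\prod_{j\le i}(1+r_j)^{-1}.
\]

\emph{Step 4: An averaging estimate.}
Put $\rho_i=H/\Delta_i$. Let $F,\bar F:[0,1]\to[0,3]$ be piecewise continuous. Suppose that $\bar F$ is constant on each interval of $\mathcal P_i$, and that $F$ and $\bar F$ have the same mean on each interval of $\mathcal C_i$. We claim that
\begin{equation}\label{eq:avg}
\|\mathcal E_{\rho_i}F-\bar F\|_1\le15/H .
\end{equation}
Indeed, $I(\tau)=\int_0^\tau(F-\bar F)$ vanishes at all endpoints of $\mathcal C_i$, so $|I|\le6\Delta_i/H^2$.
Integration by parts gives $\mathcal E_{\rho_i}(F-\bar F)=\rho_i(I-\mathcal E_{\rho_i}I)$, whose absolute value is at most $12/H$.
On an interval of $\mathcal P_i$ that starts at $\tau_0$, we have $|\mathcal E_{\rho_i}\bar F-\bar F|\le3e^{-\rho_i(\tau-\tau_0)}$.
There are at most $1/\Delta_i$ such intervals, so $\|\mathcal E_{\rho_i}\bar F-\bar F\|_1\le3/H$. This proves (\ref{eq:avg}).

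\emph{Step 5: Testing the sum.}
Let $\phi_i(\tau)\in\{0,1\}$ be the truth value of (\ref{eq:qss}) when its first $i$ variables are fixed to the labels at time $\tau$.
Thus $\phi_i$ is constant on each interval of $\mathcal P_i$, and $\phi_0\equiv(1+\chi)/2$.

Let $u$ be the last signal of Step 3, and compute
\[
F(\tau)=\frac{6H^2}{\Delta_n}\Big|\int_0^\tau(1-2u)\Big| .
\]
On a lap of length $d$, the integral of $1-2u$ from the start of the lap equals $\pm d\,u(1-u)$, according as $u$ rises or falls. In particular, each whole lap contributes zero.
A lap in $\mathcal C_n$ with labels $x$ has length $\Delta_nP(x)/H^2$. On it, $F=6P(x)u(1-u)\in[0,3]$, and the mean of $F$ is $P(x)$.
By (\ref{eq:avg}) and Step 2, the signal $g_n=\psi(\mathcal E_{\rho_n}F)$ satisfies
\[
\|g_n-\phi_n\|_1\le240W^2/H .
\]

\emph{Step 6: Removing the quantifiers.}
The mean of $\phi_i$ on an interval of $\mathcal C_{i-1}$ depends only on $x_1,\dots,x_{i-1}$.
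It is zero if both values of $x_i$ give a false formula, and one if both give a true formula. Otherwise it lies in $[1/3,2/3]$, because $1\le r_i\le2$.
Put $\psi_i(p)=\clamp(3p)$ if $\mathsf Q_i=\exists$, and $\psi_i(p)=\clamp(3p-2)$ if $\mathsf Q_i=\forall$. Then $\psi_i$ maps this mean to $\phi_{i-1}$.

For $i=n,\dots,1$, compute $g_{i-1}=\psi_i(\mathcal E_{\rho_{i-1}}g_i)$. Applying (\ref{eq:avg}) with index $i-1$ to $\phi_i$ gives
\[
\|g_{i-1}-\phi_{i-1}\|_1\le3\big(\|g_i-\phi_i\|_1+15/H\big).
\]
So the error plus $23/H$ at most triples at each step, and $\|g_0-\phi_0\|_1\le263\cdot3^nW^2/H\le\delta/2$.
The last signal $z(\tau)=\int_0^\tau(2g_0-1)$ therefore satisfies $|z(\tau)-\chi\tau|\le\delta$.
The program has $O(nk)$ steps, and its parameters have polynomially many bits.
\end{proof}

\subsection{Proof for Lemma \ref{lem:take}}
\begin{proof}
\emph{Step 1: Construction.}
Apply Lemmas \ref{lem:qss} and \ref{lem:compile}, each with accuracy $\delta/2$. We obtain $T\ge1/\delta$, rationals $b$ and $\sigma>0$, and a chain of length $\ell$ with
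\[
|h_\ell^t-b-\sigma\chi t/T|\le\sigma\delta\qquad(0\le t\le T).
\]
We call $(y-b)/\sigma$ the \emph{height} of a level $y$.
Put $R=R_0+|b|+5\sigma+1$ and $\eps=4R^2/L$, where the integer $L$ is chosen so that $(T+1)^\ell\eps\le\min\{1,\sigma\delta\}$. In particular, $L\ge4R$. Set
\[
M=\ell+3,\quad\pb=3L^M,\quad\zeta=\frac{\omega\tb^2}8,\quad\eta_*=\frac{\tb\sigma\delta}{\pb}\le\frac{\tb}3,\quad\kappa_*=\frac1{\eta_*}\Big(\frac{3\pb}{\tb^2}+\frac{\pb}\zeta\Big).
\]
The first $\ell$ databases realize the chain. The remaining three are as follows.
\begin{itemize}
\item Database $\ell+1$ is $G^-$. It has price $L^{\ell+1}$, $\alpha=(L^{\ell+1}+b-\sigma/2)/\tb$, slope $\kappa_*$, and initial share zero.
\item Database $\ell+2$ is the \emph{mirror}. It is given by (\ref{eq:realize}) with $a=b+2\sigma$, $\lambda=1/2$, and $w^0=4\sigma$. Its initial height is $4$.
\item Database $M$ is $G^+$. It has price $\pi(\xi)=2L^M+\sigma\xi$, $\alpha=(2L^M+b+4\sigma)/\tb$, slope $\kappa_*$, and initial share zero.
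\end{itemize}
We call $G^-$ and $G^+$ the \emph{giants}, and the other databases \emph{ordinary}. The \emph{base height} of a giant is its height at share zero. This is $-1/2$ for $G^-$ and $4-\xi$ for $G^+$.

All $\alpha_m$ are nonnegative, and the initial shares sum to at most $2R/L\le1$.
Choose $N_0\ge L\pb/\tb$ so that $\tb N_0$, $\zeta N_0$, and all $\eta_m^0N_0$ are integers. Then enlarge $S$ and $c$ so that $S>N_0\max_m\beta_m$ and $c>\pb$.
All numbers have polynomially many bits.
For $|\xi|\le1$, the market is $L$-separated and all prices are at most $\pb$.
Part (d) follows from (\ref{eq:top}), because $1/N_0\le\zeta\le\omega\tb/8$.

\emph{Step 2: A share of $\eta_*$ is decisive.}
Let $|\xi|\le1$, and suppose that a giant $G$ has share at least $\eta_*$ in some slot. We claim that all ordinary databases are inactive in all later slots. We also claim that $G$ wins if the other giant is inactive in that slot, and that the other giant then stays inactive.

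Call a database \emph{weak} if it is ordinary or is an inactive giant.
A weak database has $A_m\le3\pi_m/\tb^2\le3\pb/\tb^2$, whereas $A_G\ge3\pb/\tb^2+\pb/\zeta$.
Types $\theta\le\zeta$ therefore prefer the basic service to every weak database.
Types $\theta>\zeta$ prefer $G$ to every weak database and to the basic service.
Hence all weak databases are inactive in the next slot, and all types in $(\zeta,\tb]$ choose a giant.
These types have mass $\tb-\zeta\ge2\eta_*$, so some giant again has share at least $\eta_*$. The first claim follows by induction.
Its proof remains valid if the price of an ordinary database is raised, since the quality bounds are unchanged.

If the other giant is inactive, the same induction keeps it inactive and gives $G$ a share of at least $\tb-\zeta\ge(1-\omega/8)\tb$ in every later slot.
This share is then iterated by a nondecreasing map, which is continuous when $N=\infty$. So it converges monotonically to a fixed point, and $G$ wins.

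\emph{Step 3: Part (c).}
Let $\xi=-2\delta$. In slot 0, all levels are at most $R$, the lead of $G^+$ is $2\sigma\delta$, and the lead of $G^-$ is at most $-\sigma(1/2-\delta)$.
As $\eps\le\sigma\delta$, Lemma \ref{lem:lead} shows that in slot 1, $G^+$ has share at least $\eta_*$ and $G^-$ is inactive. By Step 2, $G^+$ wins.

No WSD ever chooses $G^-$, so raising its price leaves the trajectory unchanged.
If an ordinary database raises its price, the share of $G^+$ in slot 1 does not decrease. By Step 2, that database has zero demand.

\emph{Step 4: The waiting period in parts (a) and (b).}
For (b), it suffices to treat $\xi=4\delta$ and to show that $G^+$ is never chosen, since a higher price then gives the same trajectory.
Let $G=G^+$ in case (a) and $G=G^-$ in case (b), and let $G'$ be the other giant.
Let $t_0$ be the first slot in which the height of $G$ exceeds its base height by more than $1/8$. Put $t_0=T$ if there is no such slot before $T$.

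Let $X^t$ be the height of $h_\ell^t$ in the market, and let $v^t$ be the height of the mirror. We claim that, for $t\le t_0$:
\begin{itemize}
\item[(i)] the first $\ell$ levels are at most $R$, and $|X^t-\chi t/T|\le2\delta$;
\item[(ii)] $G'$ is inactive;
\item[(iii)] $|v^t-(4-t/T)|\le5\delta$ in case (a), and $4-3\delta\le v^t\le5$ in case (b).
\end{itemize}
These statements hold for $t=0$. Suppose that they hold through slot $t<t_0$.
The last three databases then have heights at most $5$, so all levels are at most $R$ through slot $t$.
Lemma \ref{lem:track} and (\ref{eq:R0}) give (i) for $t+1$.

In case (a), $G'$ has height $-1/2\le X^t-\delta$. In case (b), it has height $4-4\delta\le v^t-\delta$.
So its lead is at most $-\sigma\delta\le-\eps$, and Lemma \ref{lem:lead} gives (ii) for $t+1$.

Let $Y^t$ be the larger of $X^t$ and the height of $G^-$. By Lemma \ref{lem:lead},
\[
\big|v^{t+1}-2-\tfrac12(v^t-Y^t)_+\big|\le\delta/2 .
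\]
In case (a), $Y^t=X^t<v^t$, so
\[
|v^{t+1}-(4-(t+1)/T)|\le\tfrac12(5\delta+2\delta)+\tfrac12\delta+1/T\le5\delta .
\]
In case (b), $-1/2\le Y^t\le2\delta$, so $4-3\delta\le v^{t+1}\le19/4+\delta/2\le5$. This proves (iii) for $t+1$.

\emph{Step 5: The takeover in parts (a) and (b).}
Let $q^t$ be the base height of $G$ minus the largest height among the cheaper options.
It equals $7/2-v^t$ in case (a) and $-1/2-X^t$ in case (b). In both cases,
\[
|q^t-(t/T-1/2)|\le5\delta\qquad(t\le t_0).
\]
Lower the quality of $G$ in slot $t_0$, if necessary, until its height exceeds its base height by only $1/8$. All levels in this slot are then at most $R$.

If $t_0=T$, the lead of $G$ is at least $\sigma(1/2-5\delta)\ge2\sigma\delta$.
If $t_0<T$, let $t_1+1\le t_0$ be the first slot in which $G$ is active. Lemma \ref{lem:lead} gives $q^{t_1}>-\delta$, and so $q^{t_0}>-11\delta$. The lead of $G$ is then at least $\sigma(1/8-11\delta)\ge2\sigma\delta$.
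In either case, the lead of $G'$ is at most $-\eps$, as in Step 4.

By Lemma \ref{lem:lead}, in slot $t_0+1$ the giant $G$ has share at least $\eta_*$ and $G'$ is inactive.
Restoring the true quality of $G$ only moves WSDs to $G$, so both statements hold for the actual dynamics.
By Step 2, $G$ wins and $G'$ is never chosen.
\end{proof}

\subsection{Proof for Theorem \ref{thm:predict}}
\begin{proof}
Apply Lemma \ref{lem:take} with $\omega=2/25$ and $\xi=1/2$, taking $N=\infty$ or $N=N_0$.
Then $G^+$ wins if (\ref{eq:qss}) is true, and $G^-$ wins otherwise. Since $1-\omega/8=0.99$, this proves hardness under the stated promise.

For finite $N$, a state consists of $M$ integers between $0$ and $N$.
The types that choose a given service form an interval, whose rational endpoints are found by pairwise comparison of the services. So one slot can be simulated in polynomial time.
By Proposition \ref{prop:conv}, the simulation reaches a fixed point, and it uses polynomial space.
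\end{proof}

\subsection{Proof for Theorem \ref{thm:price}}
\begin{proof}
Use the market of Lemma \ref{lem:take}, with $N=\infty$ or $N=N_0$.
Give $G^+$ the unit cost $\pi(-\omega/4)$, so that its margin is $\sigma(\xi+\omega/4)$. Give every other database a unit cost equal to its price.
Let $U(\xi)$ be the profit of $G^+$ divided by $\sigma\tb$.
Since $\delta=\omega^2/160$, parts (c) and (d) of the lemma give
\begin{align}
U(-2\delta)&\ge\frac\omega4\Big(1-\frac\omega{20}\Big)\Big(1-\frac\omega8\Big)\ge\frac\omega4\Big(1-\frac\omega5\Big)>0,\label{eq:low}\\
U(\xi)&\le\frac\omega4\Big(1+\frac\omega{10}\Big)\Big(1+\frac\omega8\Big)\le\frac\omega4\Big(1+\frac\omega4\Big)\le\frac{9\omega}{32}\qquad(\xi<4\delta).\label{eq:up}
\end{align}
If (\ref{eq:qss}) is true, then $U(1/2)\ge\frac12(1-\omega/8)\ge15/32$.
If it is false, then $U(\xi)=0$ for all $\xi\ge4\delta$.

(a) A price that earns at least $\omega\sup U$ must have $\xi\ge4\delta$ if (\ref{eq:qss}) is true, by (\ref{eq:up}). It must have $\xi<4\delta$ if (\ref{eq:qss}) is false, by (\ref{eq:low}). Hence any such price decides (\ref{eq:qss}).

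(b) Consider the price profile with $\xi=-2\delta$.
Every database other than $G^+$ has zero profit. A lower price gives it a negative margin, and a higher price gives it zero demand by Lemma \ref{lem:take}(c).
If (\ref{eq:qss}) is false, then (\ref{eq:low}) and (\ref{eq:up}) show that $G^+$ can multiply its profit by at most $(1+\omega/4)/(1-\omega/5)\le1+\omega$.
If it is true, then $U(1/2)/U(-2\delta)\ge15/(9\omega)>1/\omega$.
\end{proof}

\end{document}
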